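\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathfrak{V}}

\title{Fixed-Time Blow-Up and Convergence of Time-Varying Neurodynamic Systems for Blockwise Strongly Pseudomonotone Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to an absolute constant, how unequal the gains of the two players must be for a fixed-time (FXT) neurodynamic model to solve unconstrained minimax problems whose gradient is Lipschitz continuous and strongly pseudomonotone for each player separately. Let $\zeta_1,\zeta_2$ be the moduli and $L_c$ the coupling constant. The time-varying coefficients have divergent integrals, and the ratio of the two positive gains may vary freely in a given interval. Let $W$ be the quotient of the endpoints of the smallest interval containing that interval and $\zeta_1/\zeta_2$. If $W\le 10^{-13}L_c^2/(\zeta_1\zeta_2)$, we construct one function of two real variables on which every nonconstant trajectory escapes to infinity in fixed time, whatever schedule or feedback selects the ratio. If $W>L_c^2/(\zeta_1\zeta_2)$, an explicit rule gives FXT convergence in every dimension. It uses the constants of the problem, but neither the saddle point nor the saddle value. In terms of the usual condition number $\kappa$, the threshold is $\tau\asymp\kappa$ for feedback ratios in $[1/\tau,\tau]$ and $\tau\asymp\kappa^2$ for a constant ratio $\tau\ge1$. The lower bound of order $\kappa$ also holds for simultaneous gradient descent-ascent with small positive adaptive step sizes.
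\end{abstract}

{\bf Keywords} Minimax Problems, Neurodynamic Models, Strong Pseudomonotonicity, Time-Varying Gains, Fixed-Time Convergence, Lower Bounds.

\section{Introduction}
Throughout, Euclidean spaces carry their standard inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the minimax optimization problem (MOP)
\begin{equation}\label{MOP}
\inf_{x\in\R^l}\ \sup_{y\in\R^m}\M(x,y).
\end{equation}
Its optimality condition is a variational inequality for the saddle operator $(\nabla_x\M,-\nabla_y\M)$, so dynamical systems designed for variational inequalities can be applied to it.

FXT stability \cite{Polyakov} means that the solution is reached within a time bounded independently of the initial point. Garg, Baranwal, Gupta and Benosman \cite{Garg} obtained it for mixed variational inequalities. Khan, Varshney and Ahmad \cite{KVA} studied a time-varying proximal neurodynamic model (TVPNM) with three freely designed coefficients, and applied it to MOPs that are not convex-concave. Their Corollary 4.1 assumes that the whole saddle operator is strongly pseudomonotone. The preceding discussion, as we read it, derives this joint property with modulus $\min\{\zeta_1,\zeta_2\}$ from the same property for each player. This implication is false, and so it is natural to ask what the design of gains can achieve under the blockwise hypothesis alone.

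The closest earlier results concern gradient descent-ascent with a \emph{constant} ratio between the two gains. Under the two-sided Polyak--\L ojasiewicz (P\L) condition, a ratio of order $\kappa^2$ is sufficient \cite{YKH,Doan}, where $\kappa$ is the relevant condition number. For local convergence to a Stackelberg equilibrium the right order is $\kappa$ \cite{Li}. Mourrat \cite{Mourrat} constructed a planar two-sided P\L\ function whose equal-gain flow has periodic orbits. Its sections are unimodal, so the bare fact that equal gains can fail should be credited to that paper. Ha \cite{Ha} proved, by rescaling a cycle, that a fixed ratio of order $\kappa^2$ is necessary in nonconvex-P\L\ games.

A cycle for one ratio says nothing about ratios that react to the state. Indeed, the ``win or learn fast'' principle of Bowling and Veloso \cite{BV} removes the cycles of two-action games by alternating between two learning rates. We are not aware of an earlier lower bound on the gain range that holds against all schedules and feedback laws.

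Our contributions, for \eqref{MOP} under the assumptions B1--B4 stated below, are the following.
\begin{enumerate}
\item For every interval of admissible ratios with $W\le10^{-13}L_c^2/(\zeta_1\zeta_2)$, one planar function defeats all choices of the ratio in that interval, including choices made with full knowledge of the function. Every nonconstant trajectory blows up in fixed time (Theorem~\ref{thmBlow}).
\item The bound is optimal up to its constant for every interval. If $W>L_c^2/(\zeta_1\zeta_2)$, then FXT convergence is attainable with a settling-time bound independent of the dimension (Theorem~\ref{thmConv}).
\item With a single Lipschitz constant $L$, a single modulus $\zeta$ and $\kappa=L/\zeta$, a constant ratio needs a disparity of order $\kappa^2$ between the gains. Feedback needs a disparity of order $\kappa$, and no less (Theorem~\ref{thmKappa}). The latter lower bound extends to discrete time with small step sizes (Theorem~\ref{thmDisc}).
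\end{enumerate}

\section{Preliminary Results with Notations}
We write $z=(x,y)$, $p=\nabla_x\M$ and $q=\nabla_y\M$. A mapping $F$ is \textbf{strongly pseudomonotone} with modulus $\theta>0$ if, for all $w,\bar w$,
\[
\langle F(w),\bar w-w\rangle\ge0\ \Longrightarrow\ \langle F(\bar w),\bar w-w\rangle\ge\theta\|\bar w-w\|^2 .
\]
It is \textbf{pseudomonotone} if this holds with $\theta=0$.

\medskip\noindent
\textbf{Assumption (B1).} For all $y$ and $x$, the mappings $p(\cdot,y)$ and $-q(x,\cdot)$ are strongly pseudomonotone with moduli $\zeta_1$ and $\zeta_2$, respectively.

\smallskip\noindent
\textbf{Assumption (B2).} $\nabla\M$ is $L$-Lipschitz continuous.

\smallskip\noindent
\textbf{Assumption (B3).} For all $x$ and $y$, the mappings $p(x,\cdot)$ and $q(\cdot,y)$ are $L_c$-Lipschitz continuous, where $L_c>0$.

\medskip\noindent
Assumption B2 implies B3 with $L_c=L$. We set
\[
\kappa_i=\frac{L_c}{\zeta_i},\qquad K=\kappa_1\kappa_2,\qquad \tau_0=\frac{\zeta_1}{\zeta_2},\qquad \zeta=\min\{\zeta_1,\zeta_2\},\qquad \Lambda=\frac{L}{2\zeta^2}.
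\]
The next two lemmas collect standard facts.

\begin{lemma}\label{lemOne}
Let $\nabla f$ be $L$-Lipschitz and strongly pseudomonotone with modulus $\theta$ on a Euclidean space. Then $f$ has a unique critical point $w^*$, and
\[
\langle\nabla f(w),w-w^*\rangle\ge\theta\|w-w^*\|^2,\qquad
\frac\theta2\|w-w^*\|^2\le f(w)-f(w^*)\le\frac{L}{2\theta^2}\|\nabla f(w)\|^2 .
\]
\end{lemma}
\begin{proof}
Let $w^*$ minimize $f$ on a closed ball about $0$ of radius larger than $\|\nabla f(0)\|/\theta$. Then $\langle\nabla f(w^*),-w^*\rangle\ge0$, so $\langle\nabla f(0),-w^*\rangle\ge\theta\|w^*\|^2$. Hence $w^*$ is interior and $\nabla f(w^*)=0$. The definition now gives the first inequality and uniqueness. Integration along a segment gives the second inequality. The third follows from $f(w)-f(w^*)\le\frac L2\|w-w^*\|^2$ and $\theta\|w-w^*\|\le\|\nabla f(w)\|$.
\end{proof}

Let $X(y)$ minimize $\M(\cdot,y)$, let $Y(x)$ maximize $\M(x,\cdot)$, and put $\Phi(x)=\M(x,Y(x))$.

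\begin{lemma}\label{lemSaddle}
Assume B1--B3.
\begin{enumerate}
\item[(i)] $Y$ is $\kappa_2$-Lipschitz, $\Phi$ is $C^1$, and $\|\nabla\Phi(x)-p(z)\|\le\kappa_2\|q(z)\|$.
\item[(ii)] $\M$ has a unique critical point $z^*$, which is a saddle point. With $\M^*=\M(z^*)$,
\begin{equation}\label{gap}
\max\Big\{\frac\zeta2\|z-z^*\|^2,\ |\M(z)-\M^*|\Big\}\le\Phi(x)-\M(X(y),y)\le\Lambda\|\nabla\M(z)\|^2 .
\end{equation}
\end{enumerate}
In particular, $\|\nabla\M(z)\|$ and $\|z-z^*\|$ are comparable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemOne}, $\zeta_2\|y-Y(x)\|\le\|q(x,y)\|$. Taking $y=Y(\bar x)$ and using B3 gives the Lipschitz bound. The difference $\Phi(\bar x)-\Phi(x)$ lies between the values of $\M(\bar x,y)-\M(x,y)$ at $y=Y(x)$ and $y=Y(\bar x)$. Thus $\nabla\Phi(x)=p(x,Y(x))$, and (i) follows from B3.

The function $\Phi\ge\M(\cdot,0)$ is coercive, so it has a minimizer $x^*$. With $y^*=Y(x^*)$, the point $z^*=(x^*,y^*)$ is critical. Lemma~\ref{lemOne} gives
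\begin{align*}
\Phi(x)&\ge\M(x,y^*)\ge\M^*+\tfrac\zeta2\|x-x^*\|^2,\\
\M(X(y),y)&\le\M(x^*,y)\le\M^*-\tfrac\zeta2\|y-y^*\|^2,
\end{align*}
as well as $0\le\Phi(x)-\M(z)\le\Lambda\|q\|^2$ and $0\le\M(z)-\M(X(y),y)\le\Lambda\|p\|^2$. These inequalities prove \eqref{gap}, which implies uniqueness.
\end{proof}

\section{Main Results on FXT Blow-Up and Convergence}
\subsection{The Two-Gain TVPNM}
Problem \eqref{MOP} has no nonsmooth term, so the proximal residual with step size $\mu>0$ is $\phi=\mu(p,-q)$. For $0<\rho_1<1<\rho_2$, the gain of \cite{KVA} is
\[
e(t,z)=\Upsilon_1(t)\|\phi(z)\|^{\rho_1-1}+\Upsilon_2(t)\|\phi(z)\|^{\rho_2-1}+\Upsilon_3(t)\|\phi(z)\|^{-1},\qquad z\ne z^*.
\]
\textbf{Assumption (B4).} The coefficients $\Upsilon_1,\Upsilon_2>0$ and $\Upsilon_3\ge0$ are continuous on $[t_0,\infty)$, and $\F_i(t):=\int_{t_0}^t\Upsilon_i\to\infty$ as $t\to\infty$ for $i=1,2$.

\medskip
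Given $0<\tau_-\le\tau_+<\infty$, we study
\begin{equation}\label{model}
\dot x=-\mu\,e(t,z)\,p(z),\qquad \dot y=\mu\,r(t)\,e(t,z)\,q(z),\qquad r(t)\in[\tau_-,\tau_+],
\end{equation}
where $r$ is measurable. A \emph{trajectory} is a maximal locally absolutely continuous solution $z:[t_0,\T)\to\R^{l+m}\setminus\{z^*\}$. If it tends to $z^*$ at a finite time $\T$, it is continued by $z^*$. The behavior of \eqref{model} is governed by
\begin{equation}\label{W}
W:=\frac{\max\{\tau_+,\tau_0\}}{\min\{\tau_-,\tau_0\}}=\max\Big\{\frac{\tau_+}{\tau_0},\ \frac{\tau_0}{\tau_-},\ \frac{\tau_+}{\tau_-}\Big\}.
\end{equation}

\begin{remark}
\begin{enumerate}
\item For $r\equiv1$, system \eqref{model} is the TVPNM of \cite{KVA}.
\item If the maximizer has its own three coefficients, each between $\tau_-$ and $\tau_+$ times the corresponding coefficient of the minimizer, the resulting solutions satisfy \eqref{model}.
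\item Along a solution, a feedback law produces a function $r(t)$. A statement about all measurable $r$ therefore covers feedback laws, with or without memory.
\end{enumerate}
\end{remark}

Introduce the \emph{clock} $s(t)=\mu\int_{t_0}^te$, and denote $d/ds$ by a prime. Then \eqref{model} becomes
\begin{equation}\label{clock}
x'=-p(z),\qquad y'=r\,q(z).
\end{equation}
By B2 and Gronwall's inequality, a solution with $z(0)\neq z^*$ stays in a compact set not containing $z^*$ on each bounded clock interval. Hence $s(t)\to\infty$ as $t\to\T$. Otherwise $e$ would be bounded below by a positive multiple of $\Upsilon_1$, so B4 would force $\T<\infty$, and the trajectory could be extended.

\begin{lemma}\label{lemClock}
Assume B1--B4, and let $g(s)=\|\phi(z(s))\|$ along a trajectory. For $C\ge1$ and $\gamma>0$ put
\[
b_i=\frac{C^{|\rho_i-1|}}{\mu\gamma|\rho_i-1|},\qquad i=1,2.
\]
\begin{enumerate}
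\item[(i)] If $g(s)\le C\exp(-\gamma(s-\bar s))\,g(\bar s)$ for all $s\ge\bar s\ge0$, then $z(t)\to z^*$ as $t\to\T$, and
\begin{equation}\label{Tconv}
\T\le\F_1^{-1}\big(\F_1\circ\F_2^{-1}(b_2)+b_1\big).
\end{equation}
\item[(ii)] If $g(s)\ge C^{-1}\exp(\gamma(s-\bar s))\,g(\bar s)$ for all $s\ge\bar s\ge0$, then $\|z(t)\|\to\infty$ as $t\to\T$, and
\begin{equation}\label{Tblow}
\T\le\F_2^{-1}\big(\F_2\circ\F_1^{-1}(b_1)+b_2\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The limits follow from $s(t)\to\infty$ and Lemma~\ref{lemSaddle}. By the definition of the clock, $\mu\Upsilon_i\,dt\le g^{1-\rho_i}ds$ for $i=1,2$.

In (i), let $s_1=s(t_1)$ be the first clock time with $g\le1$. Then $g(s)\ge C^{-1}\exp(\gamma(s_1-s))$ for $s<s_1$, and $g(s)\le C\exp(-\gamma(s-s_1))$ for $s\ge s_1$. Integration gives $\F_2(t_1)\le b_2$ and $\F_1(\T)-\F_1(t_1)\le b_1$.

In (ii), let $s_1=s(t_1)$ be the first clock time with $g\ge1$. Then $g(s)\le C\exp(-\gamma(s_1-s))$ for $s<s_1$, and $g(s)\ge C^{-1}\exp(\gamma(s-s_1))$ for $s\ge s_1$. Hence $\F_1(t_1)\le b_1$ and $\F_2(\T)-\F_2(t_1)\le b_2$.
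\end{proof}

\subsection{Blow-Up Analysis}
We start from a quadratic saddle and insert thin walls along a rectangular spiral. Inside a wall, the player who would cross it toward the origin has a very small gradient, while the other player moves along it at normal speed. The signs of both partial derivatives are left unchanged, which preserves B1.

\begin{example}\label{ex}
Put $\delta=1/100$ and fix two $C^\infty$ functions:
\begin{itemize}
\item $\chi:\R\to[0,1]$, with support in $(-\frac38,3)$, equal to $1$ on $[-\frac18,2]$, and with $|\chi'|\le5$;
\item $\omega_0:\R\to[-1,1]$, with support in $(0,1)$, symmetric about $\frac12$, of integral zero, and equal to $1$ on $[\frac38,\frac58]$.
\end{itemize}
The parameters are $\sigma_1,\sigma_2\in(0,\frac18]$, $\varepsilon_1,\varepsilon_2\in(0,1]$ and an integer $n\ge1$. Let
\[
\omega(x)=\sum_{j=0}^{n-1}\omega_0\Big(\frac{n(x-1+\delta)}{\delta}-j\Big),\qquad
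B_\sigma(x,y)=\chi(y)\int_0^x\omega(\xi)(y+\sigma\xi)\,d\xi .
\]
Thus $[1-\delta,1]$ is divided into $n$ equal cells, and $\omega=1$ on a union $I$ of $n$ intervals of total length $\delta/4$. On each cell, $\omega$ is orthogonal to all affine functions. Hence $B_\sigma(x,\cdot)=0$ at each cell endpoint $x$, and $B_\sigma$ is supported in the interior of
\[
\Pi=[1-\delta,1]\times[-\tfrac38,3].
\]
Let $S(x,y)=(-2y,2x)$, and let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. Define
\begin{equation}\label{N}
N(z)=xy+\frac{\sigma_1}2x^2-\frac{\sigma_2}2y^2-\sum_{k\in\mathbb Z}(-4)^k(1-\varepsilon_{i(k)})\,B_{\sigma_{i(k)}}(S^{-k}z).
\end{equation}
The partial derivatives of the quadratic part are $p_0=y+\sigma_1x$ and $q_0=x-\sigma_2y$.
\end{example}

We consider the system
\begin{equation}\label{ab}
x'=-\alpha N_x,\qquad y'=\beta N_y,\qquad 10^4\varepsilon_1\le\frac\beta\alpha\le\frac1{10^4\varepsilon_2}.
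\end{equation}
A tilde will indicate that the indices $1$ and $2$ of the parameters are exchanged. Substitution gives
\begin{equation}\label{sym}
N\circ S=-4\tilde N,\qquad q_0\circ S=-2\tilde p_0,\qquad p_0\circ S=2\tilde q_0 .
\end{equation}
Consequently, if $z$ solves \eqref{ab}, then $S^{-1}z$ solves the same system for $\tilde N$ with $\alpha$ and $\beta$ exchanged. The constraint on the ratio is invariant under this exchange.

\begin{lemma}\label{lemN}
The function $N$ has a Lipschitz gradient, is $C^\infty$ away from $0$, and satisfies
\begin{equation}\label{mult}
N_x=m_1p_0,\qquad N_y=m_2q_0,\qquad \varepsilon_i/2\le m_i(z)\le2 .
\end{equation}
It satisfies B1 with $\zeta_i=\sigma_i\varepsilon_i/2$. Away from $0$, with an absolute constant $C_0$,
\[
|N_{xy}|\le18,\qquad |N_{xx}|,|N_{yy}|\le C_0n,\qquad |N_{xx}|\le\sigma_1+C_0/n\ \text{ if }\varepsilon_1=1 .
\]
Finally,
\begin{equation}\label{wall}
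|N_x|\le5\varepsilon_1N_y\qquad\text{on } I\times[-\tfrac18,2].
\end{equation}
\end{lemma}
\begin{proof}
The rectangles $S^k\Pi$ are pairwise disjoint. Indeed, $x\le\frac34$ on $S\Pi$, while $\max\{|x|,|y|\}>3$ on $S^k\Pi$ for $k\ge2$. They form a locally finite family away from $0$.

For $B=B_\sigma$ with $0<\sigma\le\frac18$ we have
\[
B_x=\chi(y)\omega(x)(y+\sigma x),\qquad |B_{xy}|\le5\cdot\tfrac{25}8+1<17,\qquad B_{xx}=O(n),\qquad B_{xyy}=O(1).
\]
Integrating from the left endpoint of a cell gives $|B_y|\le17\delta/n$ and $B_{yy}=O(1/n)$. Up to sign, the second derivatives of $4^kB\circ S^{-k}$ take the same values as those of $B$, with $xx$ and $yy$ exchanged for odd $k$. If $\varepsilon_1=1$, only odd $k$ occur in \eqref{N}. This proves the bounds on second derivatives. Since $N=O(\|z\|^2)$ and $\nabla N=O(\|z\|)$, the function is also $C^1$ at $0$, and its gradient is globally Lipschitz.

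On $\Pi$ we have $m_1=1-(1-\varepsilon_1)\chi\omega\in[\varepsilon_1,2]$. There, also $q_0\ge0.61$ and $|N_y-q_0|\le0.17$, so $m_2\in[\frac12,\frac32]$. By \eqref{sym}, this proves \eqref{mult} on every $S^k\Pi$. Elsewhere we take $m_1=m_2=1$. On $I\times[-\frac18,2]$ we have $|N_x|=\varepsilon_1|p_0|\le\frac{17}8\varepsilon_1$ and $N_y\ge0.99-0.25-0.17>\frac12$, which gives \eqref{wall}.

To verify B1, let $\bar x>x$ and $N_x(x,y)\ge0$. Then $p_0(x,y)\ge0$, so $p_0(\bar x,y)\ge\sigma_1(\bar x-x)$ and $N_x(\bar x,y)\ge\frac12\varepsilon_1\sigma_1(\bar x-x)$. The case $\bar x<x$ and the second variable are treated in the same way.
\end{proof}

\begin{lemma}\label{lemSpiral}
Let $J\subset(0,\infty)$ be a compact interval. There are $C\ge1$ and $\gamma>0$, depending only on $J$ and the parameters of $N$, such that every solution of \eqref{ab} with measurable $\alpha,\beta:[0,\infty)\to J$ satisfies
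\begin{equation}\label{growth}
\|z(s)\|\ge C^{-1}\exp(\gamma(s-\bar s))\,\|z(\bar s)\|,\qquad s\ge\bar s\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $A=\{p_0\ge0,\ q_0\ge0\}$. Since $(1+\sigma_1\sigma_2)x=q_0+\sigma_2p_0$, every $z\in A\setminus\{0\}$ satisfies
\begin{equation}\label{cone}
x>0,\qquad -x/8\le y\le x/\sigma_2,\qquad p_0+q_0\ge\max\{x,y\}.
\end{equation}
Put $D=A\cap\{x\ge1\}$. Let $D_k=S^kD$ for even $k$, and $D_k=S^k\tilde D$ for odd $k$. By \eqref{sym}, the cones $A$, $S\tilde A$, $S^2A$, $S^3\tilde A$ correspond to the four sign patterns of $(p_0,q_0)$. Moreover, $D_{k+4}=16D_k$, and $\|z\|\ge2^k$ on $D_k$. Therefore each $z\ne0$ has a well-defined level
\[
\nu(z)=\max\{k:z\in D_k\}.
\]
Since $z\notin D_{\nu(z)+4}$, \eqref{cone} gives $2^{\nu(z)}\le\|z\|\le C_*2^{\nu(z)}$, where $C_*$ depends only on $\sigma_1,\sigma_2$.

We claim that there is $H_0<\infty$ with the following property. If $\nu(z(s_0))=k$, then $z(s_1)\in D_{k+1}$ for some $s_1\in[s_0,s_0+H_0]$, and $\|z\|\ge2^{k-1}$ on $[s_0,s_1]$. By \eqref{sym} it suffices to treat $k=0$. Then $z(s_0)\in A$ and $1\le x(s_0)<16$. Let $s_1\in[s_0,\infty]$ be the first time with $q_0=0$.

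\emph{Step 1: monotone motion.} Before $s_1$, the derivative $p_0'=\beta m_2q_0-\sigma_1\alpha m_1p_0$ is positive whenever $p_0<0$. Hence $z$ stays in $A$ up to $s_1$. During this time $x$ is nonincreasing and $y$ is nondecreasing.

\emph{Step 2: the wall cannot be crossed.} We show that, up to $s_1$,
\begin{equation}\label{barrier}
x>1-\delta\qquad\text{or}\qquad y>2 .
\end{equation}
If this fails at some time, then by Step 1 and \eqref{cone} the coordinate $x$ has crossed all of $[1-\delta,1]$ while $y\in[-\frac18,2]$. Whenever $x\in I$ during this crossing, \eqref{wall} and \eqref{ab} give
\[
-x'=\alpha N_x\le5\alpha\varepsilon_1N_y\le5\cdot10^{-4}\,y' .
\]
Integration yields $\delta/4\le5\cdot10^{-4}\cdot\frac{17}8$. This is false, because the left side is $2.5\cdot10^{-3}$ and the right side is less than $1.1\cdot10^{-3}$.

\emph{Step 3: exit at the next level.} By \eqref{barrier} and \eqref{cone}, both $\|z\|$ and $p_0+q_0$ are at least $\frac12$ up to $s_1$. Thus
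\[
(y-x)'=\alpha m_1p_0+\beta m_2q_0\ge\tfrac14\min\{\varepsilon_1,\varepsilon_2\}\min J .
\]
On the other hand, $|y-x|\le16(1+1/\sigma_2)$. This bounds $s_1-s_0$. At $s_1$ we have $y=x/\sigma_2\ge8x$, so \eqref{barrier} forces $y>2$. By \eqref{sym}, the point $S^{-1}z(s_1)=(y/2,-x/2)$ lies in $\tilde D$. The claim is proved.

If $z(\bar s)\neq0$, iterate the claim from $s_0=\bar s$, with $k=\nu(z(\bar s))$. We obtain times $s_j$ with $0\le s_{j+1}-s_j\le H_0$ and $\|z\|\ge2^{k+j-1}$ on $[s_j,s_{j+1}]$. These times tend to infinity, because $z$ is locally bounded. For $s\in[s_j,s_{j+1}]$ we have $j+1\ge(s-\bar s)/H_0$, and \eqref{growth} follows with $C=4C_*$ and $\gamma=(\ln2)/H_0$.
\end{proof}

To reach general parameters we rescale the two variables in opposite directions, as is done for a fixed ratio in \cite{Ha}. For $u>0$ let
\[
N^u(x,y)=N(\sqrt u\,x,\ y/\sqrt u).
\]
This function satisfies B1 with moduli $u\sigma_1\varepsilon_1/2$ and $\sigma_2\varepsilon_2/(2u)$, and B3 with constant $18$. If $z$ solves \eqref{clock} for a positive multiple of $N^u$, then $(\sqrt u\,x,y/\sqrt u)$ solves the differential equations in \eqref{ab} with
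\begin{equation}\label{ratio}
\beta/\alpha=r/u^2 .
\end{equation}

\begin{theorem}\label{thmBlow}
Let $\zeta_1,\zeta_2,L_c>0$ and $0<\tau_-\le\tau_+$ satisfy $W\le10^{-13}K$. Then there is a function $\M:\R\times\R\to\R$ with saddle point $0$ that satisfies B1 and B3 with these constants, satisfies B2 with some $L<\infty$, and has the following properties.
\begin{enumerate}
\item[(i)] All solutions of \eqref{clock}, for all measurable $r$ with values in $[\tau_-,\tau_+]$, satisfy \eqref{growth} with common constants.
\item[(ii)] For all $\mu,\rho_1,\rho_2$ and all coefficients satisfying B4, every trajectory of \eqref{model} tends to infinity at a finite time. This time obeys a bound \eqref{Tblow} that is independent of $r$ and of the initial point $z(t_0)\ne0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=288\cdot10^4$. Since $d^2<10^{13}$ and $\tau_0=\kappa_2/\kappa_1$, the hypothesis allows us to choose $u$ with
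\[
d\max\{1/\kappa_1,\ \tau_+/\kappa_2\}\le u\le d^{-1}\min\{\kappa_2,\ \kappa_1\tau_-\}.
\]
In Example~\ref{ex} take
\[
n=1,\qquad \sigma_1=\sigma_2=\frac18,\qquad \varepsilon_1=\frac{288}{\kappa_1u}\le1,\qquad \varepsilon_2=\frac{288u}{\kappa_2}\le1 .
\]
The function $\M=(L_c/18)N^u$ has moduli $L_c/\kappa_i=\zeta_i$ and coupling constant $L_c$. Furthermore,
\[
10^4\varepsilon_1=\frac d{\kappa_1u}\le\frac{\tau_-}{u^2}\le\frac{\tau_+}{u^2}\le\frac{\kappa_2}{du}=\frac1{10^4\varepsilon_2}.
\]
By \eqref{ratio}, Lemma~\ref{lemSpiral} proves (i). As $\|\phi(z)\|$ is comparable to $\|z\|$, Lemma~\ref{lemClock}(ii) proves (ii).
\end{proof}

\begin{remark}
Part (i) does not involve the form of $e$. It excludes convergence from $z(t_0)\ne0$ for any positive, locally integrable gains whose ratio lies in $[\tau_-,\tau_+]$. If only the terms $k\ge0$ are kept in \eqref{N}, the function becomes $C^\infty$. The conclusions then hold for all sufficiently large initial points, because the argument at level $k$ uses only \eqref{mult} and the $k$th wall.
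\end{remark}

\subsection{Convergence Analysis}
In this subsection B1--B3 hold. For the analysis we translate so that $z^*=0$ and $\M^*=0$. Write $x=a\hat x$ and $y=b\hat y$, where $a,b\ge0$ and $\hat x,\hat y$ are unit vectors, and set
\[
P=\langle p(z),\hat x\rangle,\qquad Q=-\langle q(z),\hat y\rangle .
\]
These are the speeds at which the players approach their optimal points under unit gains. The next lemma shows that when one player recedes, the other approaches at a proportional speed. The sign of $\M$ tells which player can be receding.

\begin{lemma}\label{lemKey}
For $z\ne0$ the following statements hold.
\begin{enumerate}
\item[(i)] If $Q\le0$, then $\M(z)\ge\frac\zeta2\|z\|^2$ and $|Q|\le\kappa_1P$.
\item[(ii)] If $P\le0$, then $\M(z)\le-\frac\zeta2\|z\|^2$ and $|P|\le\kappa_2Q$.
\item[(iii)] $P^2+Q^2\ge\frac{\zeta}{2\Lambda}\|z\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
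The function $f(a,b)=\M(a\hat x,b\hat y)$ on $\R\times\R$ satisfies B1--B3 with the same constants, and its critical point is $0$. We regard $P=f_a$ and $Q=-f_b$ as functions of $(a,b)$. Then (iii) follows from \eqref{gap} applied to $f$.

Suppose $Q(a,b)\le0$. By B1, $f_b(a,\bar b)\ge\zeta_2(b-\bar b)$ for $0\le\bar b\le b$. Integrating and using Lemma~\ref{lemOne}, we get
\[
f(a,b)\ge f(a,0)+\tfrac{\zeta_2}2b^2\ge\tfrac\zeta2(a^2+b^2).
\]
Symmetrically, $P(a,b)\le0$ implies $f(a,b)\le-\frac\zeta2(a^2+b^2)$. Hence $P$ and $Q$ cannot both be nonpositive at a nonzero point of $[0,\infty)^2$.

In the situation of (i) we thus have $P(a,b)>0$. Let $a_0$ be the zero of $P(\cdot,b)$, and let $a_1=\max\{a_0,0\}$. By Lemma~\ref{lemOne}, $a_0<a$ and
\[
P(a,b)\ge\zeta_1(a-a_0)\ge\zeta_1(a-a_1)\ge0 .
\]
Moreover, $Q(a_1,b)\ge0$. If $a_1>0$, this holds because $P(a_1,b)=0$. If $a_1=0$, it follows from Lemma~\ref{lemOne} applied to $-f(0,\cdot)$. Therefore B3 gives
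\[
|Q(a,b)|\le Q(a_1,b)-Q(a,b)\le L_c(a-a_1)\le\kappa_1P(a,b).
\]
Statement (ii) follows by exchanging the players.
\end{proof}

Suppose now that $\tau_+/\tau_->K$. Put
\[
\vartheta=\sqrt{\frac{K\tau_-}{\tau_+}}<1,\qquad \lambda=\frac{\vartheta}{\kappa_1\tau_-}=\frac{\kappa_2}{\vartheta\tau_+},\qquad
\gamma_0=\frac{1-\vartheta}2\min\{1,\lambda\tau_-\}\sqrt{\frac{\zeta}{2\Lambda(1+\lambda^2)}} .
\]
Our Lyapunov function is a weighted sum of distances,
\[
\V(z)=\|x\|+\lambda\|y\|,\qquad \min\{1,\lambda\}\|z\|\le\V(z)\le\sqrt{1+\lambda^2}\,\|z\| .
\]

\begin{lemma}\label{lemV}
Along a nonzero solution of \eqref{clock} with $r\in[\tau_-,\tau_+]$, we have $\V'\le-\gamma_0\V$ at almost every time at which the following two implications hold:
\begin{equation}\label{good}
\M(z)\ge\tfrac\zeta2\|z\|^2\ \Longrightarrow\ r=\tau_-,\qquad \M(z)\le-\tfrac\zeta2\|z\|^2\ \Longrightarrow\ r=\tau_+ .
\end{equation}
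\end{lemma}
\begin{proof}
Almost everywhere, $\V'=-(P+\lambda rQ)$. This includes the set where $x=0$, on which $x'=0$ and $\|x\|'=0$ almost everywhere, and likewise the set where $y=0$.

If $Q\le0$, then Lemma~\ref{lemKey} gives $r=\tau_-$ and $\lambda r|Q|\le\vartheta P$. If $P\le0$, it gives $r=\tau_+$ and $|P|\le\vartheta\lambda rQ$. Otherwise $P,Q>0$. In all three cases
\[
P+\lambda rQ\ge\frac{1-\vartheta}2\big(|P|+\lambda r|Q|\big)\ge\gamma_0\V,
\]
where the last inequality uses Lemma~\ref{lemKey}(iii).
\end{proof}

Condition \eqref{good} gives the larger relative gain to the player who is doing worse than the saddle value, in the spirit of \cite{BV}. Since that value is unknown, we sweep a trial value slowly through an interval that contains it. Searches of this kind are familiar from universal adaptive control \cite{Mart}. Set
\[
\eta=\frac{\zeta}{16L^2},\quad C_1=\sqrt{\frac{2(1+\lambda^2)(2\Lambda+\eta)}{\zeta}},\quad C_2=\frac{LC_1}{\min\{1,\lambda\}},\quad H=\frac{\ln(2C_2)}{\gamma_0}.
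\]
Because $\zeta\le L$, we have $\eta\le2\Lambda$ and $C_2\ge1$. Let $R$ equal $\tau_+$ on $(-\infty,-1]$ and $\tau_-$ on $[1,\infty)$, and let it be affine on $[-1,1]$.

\begin{definition}[Sweep rule]\label{sweep}
Stage $k$ starts at clock time $s_k$, where $s_0=0$. Put $g_k=\|\nabla\M(z(s_k))\|$. During the stage, use
\[
v(s)=\M(z(s_k))+g_k^2\Big(\frac{\eta(s-s_k)}{H}-\Lambda\Big),\qquad r=R\Big(\frac{\M(z)-v(s)}{\eta g_k^2}\Big).
\]
The stage ends at the first time $s_{k+1}$ at which $\|\nabla\M(z)\|=g_k/2$.
\end{definition}

The rule uses only $\zeta_1,\zeta_2,L,L_c,\tau_\pm$, the clock, and values and gradients of $\M$ on the trajectory. Within each stage, the closed-loop system for $(z,s)$ is locally Lipschitz in the state, so its solution is unique.

\begin{theorem}\label{thmConv}
Assume B1--B4 and $W>K$. Then at least one of the following choices is available:
\begin{enumerate}
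\item[(a)] $\tau_+>\kappa_2^2$, and $r\equiv\tau_+$;
\item[(b)] $\tau_-<\kappa_1^{-2}$, and $r\equiv\tau_-$;
\item[(c)] $\tau_+/\tau_->K$, and $r$ follows the sweep rule.
\end{enumerate}
With any available choice, every trajectory of \eqref{model} reaches $z^*$ within the time \eqref{Tconv}, where $C$ and $\gamma$ depend only on $\zeta_1,\zeta_2,L,L_c,\tau_\pm$.
\end{theorem}
\begin{proof}
The alternatives follow from \eqref{W}, since $K\tau_0=\kappa_2^2$ and $\tau_0/K=\kappa_1^{-2}$. In each case we verify the hypothesis of Lemma~\ref{lemClock}(i).

\emph{Cases (a) and (b).} These use the known two-time-scale argument of \cite{YKH,Doan}. In case (a), let $\mathfrak E=\Phi+(\Phi-\M)$. By Lemmas~\ref{lemOne} and \ref{lemSaddle},
\[
\tfrac\zeta2\big(\|x\|^2+\|y-Y(x)\|^2\big)\le\mathfrak E\le2\Lambda\|\nabla\M\|^2,\qquad \|Y(x)\|\le\kappa_2\|x\| .
\]
Thus $\mathfrak E$ is comparable to $\|\nabla\M\|^2$. Along \eqref{clock},
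\[
\mathfrak E'=-\|p\|^2-2\langle\nabla\Phi-p,p\rangle-\tau_+\|q\|^2\le-\|p\|^2+2\kappa_2\|p\|\|q\|-\tau_+\|q\|^2 .
\]
The last quadratic form is negative definite, so $\mathfrak E$ decays exponentially. Case (b) follows by exchanging the players and multiplying the clock by $\tau_-$.

\emph{Case (c).} Consider stage $k$. By the definition of $R$, condition \eqref{good} holds whenever
\begin{equation}\label{margin}
\tfrac\zeta2\|z\|^2\ge|v|+\eta g_k^2 .
\end{equation}
By \eqref{gap}, $-2\Lambda g_k^2\le v(s_k)\le0$. The affine function $v$ therefore vanishes at some $s^*\in[s_k,s_k+2\Lambda H/\eta]$. It satisfies $|v|\le2\Lambda g_k^2$ on $[s_k,s^*+H]$, and $|v|\le\eta g_k^2$ on $[s^*,s^*+H]$.

Up to time $\min\{s_{k+1},s^*+H\}$, the inequality $\V\ge C_1g_k$ implies \eqref{margin}. Also $\V(z(s_k))\le C_1g_k$ by \eqref{gap}. Lemma~\ref{lemV} then shows that, up to this time,
\[
\V\le C_1g_k,\qquad\text{and hence}\qquad \|\nabla\M\|\le C_2g_k .
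\]
Suppose that $s_{k+1}>s^*+H$. On $[s^*,s^*+H]$ we then have $\|z\|\ge g_k/(2L)$, that is, $\frac\zeta2\|z\|^2\ge2\eta g_k^2$. So \eqref{margin} holds on this whole interval, and Lemma~\ref{lemV} gives
\[
\|\nabla\M(z(s^*+H))\|\le C_2\exp(-\gamma_0H)\,g_k=g_k/2 .
\]
This contradicts $s_{k+1}>s^*+H$.

Every stage thus lasts at most $H_1=(1+2\Lambda/\eta)H$, and $g_k/2\le\|\nabla\M\|\le C_2g_k$ during stage $k$, where $g_k=2^{-k}g_0$. We have $s_k\to\infty$, because $z$ stays away from $0$ on bounded clock intervals. If $\bar s\le s$ belong to stages $j\le k$, then $k-j+1\ge(s-\bar s)/H_1$. Consequently
\[
\|\nabla\M(z(s))\|\le4C_2\,2^{-(s-\bar s)/H_1}\|\nabla\M(z(\bar s))\| .
\]
Lemma~\ref{lemClock}(i) applies with $C=4C_2$ and $\gamma=(\ln2)/H_1$.
\end{proof}

\subsection{Special Case: One Lipschitz Constant}
The function in Theorem~\ref{thmBlow} may have $L$ much larger than $L_c$. For symmetric intervals and for constant ratios this can be avoided. Let $\mathcal P(\zeta,L)$ be the class of functions, in any dimensions, that satisfy B2 and satisfy B1 with $\zeta_1=\zeta_2=\zeta$. Put $\kappa=L/\zeta$.

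\begin{theorem}\label{thmKappa}
There is an absolute constant $c>0$ such that the following statements hold under B4 for every $\tau\ge1$.
\begin{enumerate}
\item[(i)] Let $[\tau_-,\tau_+]=[1/\tau,\tau]$. If $\tau>\kappa$, the sweep rule gives FXT convergence on all of $\mathcal P(\zeta,L)$. If $\tau\le c\kappa$, some planar member of $\mathcal P(\zeta,L)$ has properties (i) and (ii) of Theorem~\ref{thmBlow}.
\item[(ii)] Let $\tau_-=\tau_+=\tau$. If $\tau>\kappa^2$, system \eqref{model} is FXT convergent on all of $\mathcal P(\zeta,L)$. If $\tau\le c\kappa^2$, some planar member of $\mathcal P(\zeta,L)$ has properties (i) and (ii) of Theorem~\ref{thmBlow}.
\end{enumerate}
\end{theorem}
\begin{proof}
The convergence statements are Theorem~\ref{thmConv} with $L_c=L$. Multiplying $\M$ by a positive constant only rescales the clock. For the other statements it is therefore enough to find functions to which Lemma~\ref{lemSpiral} applies and whose condition numbers are $O(\tau)$ and $O(\sqrt\tau)$, respectively.

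For (i), take $N$ with
\begin{equation}\label{symN}
n=1,\qquad \sigma_1=\sigma_2=\tfrac18,\qquad \varepsilon_1=\varepsilon_2=10^{-4}/\tau .
\end{equation}
The constraint in \eqref{ab} is exactly $r\in[1/\tau,\tau]$. By Lemma~\ref{lemN}, $\nabla N$ has an absolute Lipschitz constant $L_0$, and both moduli equal $10^{-4}/(16\tau)$.

This function also proves (ii) when $\tau\le10^4$. For $\tau>10^4$, take $N^u$ with
\[
u=\frac{\sqrt\tau}{100},\quad n=\lceil u\rceil,\quad \sigma_1=\frac1{8u},\quad \sigma_2=\frac18,\quad \varepsilon_1=1,\quad \varepsilon_2=10^{-8}.
\]
By \eqref{ratio}, $\beta/\alpha=10^4$, which is admissible in \eqref{ab}. Lemma~\ref{lemN} gives
\[
|N^u_{xx}|\le u(\sigma_1+C_0/n)\le\tfrac18+C_0,\qquad |N^u_{xy}|\le18,\qquad |N^u_{yy}|\le C_0n/u\le2C_0 .
\]
The moduli are $1/16$ and $10^{-6}/(16\sqrt\tau)$, so the condition number is $O(\sqrt\tau)$.
\end{proof}

\section{Applications}
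\subsection{The Equal-Gain Model}
Corollary 4.1 of \cite{KVA} assumes a step-size bound, quasiconvexity-quasiconcavity, a Lipschitz gradient and joint strong pseudomonotonicity. The last hypothesis cannot be replaced by its blockwise version.

\begin{corollary}
There is a quasiconvex-quasiconcave function on $\R\times\R$, satisfying B1 and B2, on which the TVPNM of \cite{KVA} blows up in fixed time from every initial point other than the saddle point. This holds for every $\mu>0$, all $0<\rho_1<1<\rho_2$ and all coefficients satisfying B4. The saddle operator of this function is not pseudomonotone.
\end{corollary}
\begin{proof}
Take $N$ as in \eqref{symN} with $\tau=1$. By \eqref{mult}, each $N(\cdot,y)$ decreases and then increases, and each $N(x,\cdot)$ increases and then decreases. Blow-up follows from Lemmas~\ref{lemSpiral} and \ref{lemClock}. If the saddle operator were pseudomonotone, then $\langle\phi(z),z\rangle\ge0$ for all $z$, since $\phi(0)=0$. The norm $\|z(t)\|$ could then never increase.
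\end{proof}

\subsection{Descent-Ascent with Adaptive Step Sizes}
The walls of \eqref{symN} have a relative width that does not depend on $\tau$, so small discrete steps cannot jump over them. Consider
\begin{equation}\label{gda}
x_{j+1}=x_j-\alpha_jp(z_j),\qquad y_{j+1}=y_j+\beta_jq(z_j).
\end{equation}

\begin{theorem}\label{thmDisc}
There is an absolute constant $c>0$ with the following property. If $1\le\tau\le c\kappa$, there is a planar $\M\in\mathcal P(\zeta,L)$ with saddle point $0$ such that every sequence \eqref{gda} with
\[
0<\alpha_j,\beta_j\le c/L,\qquad 1/\tau\le\beta_j/\alpha_j\le\tau
\]
satisfies $\|z_j\|\ge c\|z_0\|$ for all $j$. If also $z_0\ne0$ and $\sum_j\alpha_j=\infty$, then $\|z_j\|\to\infty$.
\end{theorem}
\begin{proof}
Take $\M=(L/L_0)N$ with the parameters \eqref{symN}. For small $c$ it belongs to $\mathcal P(\zeta,L)$, and it suffices to treat $N$ with step sizes at most $h=10^{-5}$. The symmetry \eqref{sym} preserves \eqref{gda}, with the step sizes exchanged. We follow the proof of Lemma~\ref{lemSpiral}, starting from an iterate $z_{j_0}$ of level $0$. Let $j_1\le\infty$ be the first index $j\ge j_0$ with $q_0(z_j)\le0$.

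For $j_0\le j<j_1$, induction gives
\[
p_0(z_{j+1})=(1-\alpha_jm_1/8)\,p_0(z_j)+\beta_jm_2q_0(z_j)\ge0 .
\]
Thus $x_j$ is nonincreasing and $y_j$ is nondecreasing up to index $j_1$.

Suppose that \eqref{barrier} fails at some index up to $j_1$. Before that index we have $x_j<16$ and $y_j\le2$, so $x_j-x_{j+1}\le8h$. The set $I$ is a single interval, and the steps that start in it have total horizontal length at least $\delta/4-8h>2\cdot10^{-3}$. By \eqref{wall}, that length is at most $5\cdot10^{-4}\cdot\frac{17}8$, a contradiction.

Hence \eqref{barrier} holds and $\|z_j\|\ge\frac12$ up to $j_1$. If $j_1$ is finite, then $y_{j_1}\ge8x_{j_1}$, so $y_{j_1}>2$ and $z_{j_1}\in D_1$. Iterating over levels gives $\|z_j\|\ge\|z_0\|/(2C_*)$, and $C_*$ is absolute here.

Finally, let $\sum\alpha_j=\infty$. Then $\sum\min\{\alpha_j,\beta_j\}=\infty$. Before $j_1$, the bounded quantity $y_j-x_j$ increases by at least $\frac14\varepsilon_1\min\{\alpha_j,\beta_j\}$ per step. So $j_1$ is finite at every level, and $\|z_j\|\to\infty$.
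\end{proof}

\section{Conclusion}
For unconstrained minimax problems satisfying B1--B3, the quotient $W/K$ decides, up to an absolute constant, whether positive gains with ratio in a given interval can guarantee convergence. When it is at most $10^{-13}$, one planar function defeats all schedules and feedback laws, and FXT gains satisfying B4 turn this failure into blow-up in fixed time. When it exceeds $1$, a constant ratio or the sweep rule gives FXT convergence in every dimension.

We have not optimized the constant $10^{-13}$, and the exact threshold is not determined here. With one Lipschitz constant, sharpness is proved for symmetric intervals and for constant ratios. The convergence theorem does not cover constraints or nonsmooth terms. It also remains open whether a ratio prescribed in advance as a function of time can improve on the order $\kappa^2$ in this class.

\begin{thebibliography}{99}
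\bibitem{BV} M. Bowling and M. Veloso, Multiagent learning using a variable learning rate, \emph{Artificial Intelligence} 136 (2002), 215--250.
\bibitem{Doan} T. T. Doan, Convergence rates of two-time-scale gradient descent-ascent dynamics for solving nonconvex min-max problems, arXiv:2112.09579.
\bibitem{Garg} K. Garg, M. Baranwal, R. Gupta and M. Benosman, Fixed-time stable proximal dynamical system for solving MVIPs, arXiv:1908.03517.
\bibitem{Ha} J. Ha, Stochastic gradient descent ascent is suboptimal for nonconvex-P\L\ min-max games, arXiv:2610.07814.
\bibitem{KVA} V. K. Khan, V. K. Varshney and M. K. Ahmad, Fixed-time convergence of time-varying neurodynamic systems for mixed variational inequalities, arXiv:2605.00002.
\bibitem{Li} H. Li, F. Farnia, S. Das and A. Jadbabaie, On convergence of gradient descent ascent: a tight local analysis, arXiv:2207.00957.
\bibitem{Mart} B. M\aa rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems \& Control Letters} 6 (1985), 87--91.
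\bibitem{Mourrat} J.-C. Mourrat, PL conditions do not guarantee convergence of gradient descent-ascent dynamics, arXiv:2602.16517.
\bibitem{Polyakov} A. Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, \emph{IEEE Transactions on Automatic Control} 57 (2012), 2106--2110.
\bibitem{YKH} J. Yang, N. Kiyavash and N. He, Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems, \emph{Advances in Neural Information Processing Systems} 33 (2020).
\end{thebibliography}

\end{document}
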